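# The worst-case effect of cross-validating a ridge or hybrid parameter on Wald intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tuning parameter chosen by cross-validation is usually treated as fixed when confidence intervals are computed. We determine how much such intervals must be widened in the worst case, for one ridge or hybrid parameter, one linear contrast, and the target estimated at the selected tuning value. In Gaussian ridge regression tuned by unbiased risk estimation, the critical value needed over all designs, signals and contrasts with oracle risk at most $R$ is $\sqrt{2\log\log R}+o(1)$, whatever the dimension and conditioning. Protection against arbitrary tuning rules in dimension $p$ requires $\sqrt{2\log p}+o(1)$. We transfer the results to the large-sample limit of leave-one-out likelihood cross-validation, for smooth penalized and hybrid likelihoods near a flat limiting risk. Under the information identities, the worst case in dimension at most $p$ is $\sqrt{2\log\log p}+o(1)$. Without them it can reach $\sqrt{2\log p}-o(1)$. For correctly specified hybrids, the tuned Wald statistic need not have a standard normal limit, but a dimension-free critical value is valid.

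## 1 Introduction

Let $Z_1,\ldots,Z_n$ be observations and let $\hat\theta(\lambda)\in\mathbb R^p$ maximize $\sum_i\{f_0(Z_i,\theta)+\lambda f_1(Z_i,\theta)\}$, where $f_0$ is a log-likelihood. If $f_1$ is minus a penalty, this is a penalized estimator such as ridge regression. If $f_1$ is a second log-likelihood, it is a hybrid estimator. The common practice is to choose $\hat\lambda$ by cross-validation and then report the Wald interval for a contrast $c^T\theta$ as if $\hat\lambda$ had been fixed in advance.

Dæhlen, Hjort and Hobæk Haff (2026) find the limit distribution of $\hat\theta(\hat\lambda)$ when the limiting risk has a well-separated minimum in $\lambda$. Their theory excludes the case where the population value $\theta(\lambda)$ does not depend on $\lambda$, which is what happens when a hybrid model is correct. In this flat case $\hat\lambda$ can stay random in the limit. On the basis of simulations, their supplement suggests that the estimator, standardized as if $\hat\lambda$ were fixed, is nevertheless standard normal.

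This article determines how wrong the common practice can be at and near flatness. The target is $c^T\theta(\hat\lambda)$, the quantity which the selected fit estimates. In a correct hybrid model it is the true value. For any fixed confidence level, the worst-case critical values in the Gaussian limit problem of dimension at most $p$ are as follows, up to $o(1)$ as $p\to\infty$.

| Choice of $\lambda$ | Critical value |
|---|---|
| Cross-validation, correct hybrid model | bounded in $p$ |
| Cross-validation near flatness, information identities hold | $\sqrt{2\log\log p}$ |
| Cross-validation near flatness, identities fail | at least $\sqrt{2\log p}$ |
| Arbitrary rule on a ridge path | $\sqrt{2\log p}$ |

The second line is the main result. The usual interval can have coverage arbitrarily close to zero, but an iterated logarithm repairs it for every design. The upper bound even holds with $p$ replaced by the oracle risk.

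Section 2 shows that the tuning criterion has few near-minimizers at each scale, and deduces that tuning barely inflates the probability of local events. Section 3 applies this to the Wald statistic, and Section 4 gives matching lower bounds. Section 5 passes from the Gaussian problem to cross-validation. Section 6 contains two examples, one of which disproves the suggested normal limit, and Section 7 concludes.

### 1.1 Related work

Hjort and Claeskens (2003) describe the undercoverage caused by ignoring model selection under local misspecification. Our selection-dependent target is that of Berk et al. (2013) and Bachoc et al. (2020), whose intervals protect against all selection rules at once. For this target, Leeb et al. (2015) found numerically that naive intervals after standard selectors undercover only moderately. Our upper bounds give a theoretical counterpart for one-parameter paths.

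The closest result in form is due to Armstrong and Kolesár (2018). They show that searching over kernel bandwidths costs an iterated logarithm of the bandwidth ratio, in the manner of Darling and Erdős (1956). That bound measures the size of the searched family. Ours is a property of the selection rule, and holds also when the family is much larger.

Lee et al. (2016) and Loftus (2015) condition on the selection, and Zrnic and Fithian (2024) correct only for plausible selections. These methods produce new intervals, while we study the one already in use. Bounding the factor by which selection inflates probabilities is an idea from adaptive data analysis (Dwork et al., 2015; Zrnic and Jordan, 2023), where it is typically achieved by randomization. Our selection is not randomized.

Kneip (1994), Tibshirani and Rosset (2019) and Bellec and Yang (2020) study the risk of estimators tuned by unbiased risk estimation. Lemma 3 below is a version of Kneip's argument. The reduction of cross-validation to such a criterion follows Stone (1977) and Dæhlen et al. (2026); see also Adusumilli et al. (2026) for regularized estimators. We know of no earlier sharp worst-case critical value for these tuning rules.

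### 1.2 Notation and definitions

Sections 2–4 concern the following Gaussian problem. We observe $X_j=\delta_j+\varepsilon_j$ for $j=1,\ldots,p$, where the $\varepsilon_j$ are independent standard normal. Coordinate $j$ has a *location* $\ell_j\in\mathbb R$ and a *weight* $w_j>0$. For $t\in[-\infty,\infty]$, put
$$s_j(t)=s(t-\ell_j),\qquad h_j(t)=1-s_j(t),\qquad s(x)=1/(1+e^{-x}).$$
The estimator with components $h_j(t)X_j$ has weighted risk $R(t)=\sum_jw_j\{s_j(t)^2\delta_j^2+h_j(t)^2\}$.

The tuning value is chosen from a nonempty closed set $\mathcal T\subseteq[-\infty,\infty]$ by minimizing
$$Q(t)=\sum_jw_j\{s_j(t)^2X_j^2-2s_j(t)+1\}+b(t)=R(t)+b(t)+\sum_jw_js_j(t)^2Y_j. \tag{1}$$
Here $\mu_j=1+\delta_j^2$, $Y_j=X_j^2-\mu_j$, and $b$ is a continuous non-random function. Unbiased risk estimation is the case $b=0$. We write $\mathcal M$ for the set of minimizers, and
$$R^*=\min_{\mathcal T}R,\qquad B=\max_{\mathcal T}b-\min_{\mathcal T}b,\qquad \Lambda=\log(2+R^*+B).$$

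The weights are *balanced* if all $w_j\le1$ and the coordinates with $w_j<1/2$ are located in a single interval of length one. For balanced weights, $R^*\le p$ whenever $-\infty\in\mathcal T$.

For a contrast $c\ne0$, let $v(t)$ be the unit vector in the direction $(c_jh_j(t))_j$, extended by continuity to $t=\infty$. The centred Wald statistic and its tuned value are
$$T(t)=v(t)^T\varepsilon,\qquad T^*=\max_{t\in\mathcal M}|T(t)|.$$

This is exactly ridge regression in a Gaussian linear model with unit variance, a design of full column rank and a positive definite penalty. To see this, choose coordinates in which the Gram matrix is the identity and the penalty is $\lambda\sum_ja_j\theta_j^2$. Then $t=\log\lambda$, $\ell_j=-\log a_j$ and $w_j=1$. With $b=0$, $Q$ is Mallows' $C_L$ up to an additive constant.

The letters $C$ and $C'$ denote absolute constants which may change between lines. We use two standard inequalities for separable processes $\xi$.

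- *Chaining* (van der Vaart and Wellner, 1996, Cor. 2.2.5). Let $\psi(x)$ be $e^x-1$ or $e^{x^2}-1$. If the Orlicz norms satisfy $\|\xi(t)-\xi(t')\|_\psi\le d(t,t')$ for a semimetric $d$ with packing numbers $D$, then $\|\sup|\xi(t)-\xi(t')|\|_\psi\le C\int_0^{\mathrm{diam}}\psi^{-1}\{D(x)\}\,dx$.
- *Borell's inequality.* If $\xi$ is centred Gaussian with variances at most $\sigma^2$, then $\Pr(\sup|\xi|>\mathrm E\sup|\xi|+\sigma z)\le e^{-z^2/2}$ for $z>0$.

## 2 Near-minimizers of the criterion

In this section the weights are balanced. We use only that $s$ is continuous and non-decreasing with values in $[0,1]$, and that
$$s(0)=1/2,\qquad s(x)\le e^x,\qquad 1-s(x)\le e^{-x}. \tag{2}$$

By (1), $Q$ resembles a random walk with an arbitrary drift, which takes the step $w_jY_j$ near $\ell_j$. For an interval $J$, define its *mass* and its *deficit* by
$$\nu(J)=\sum_{\ell_j\in J}w_j^2\mu_j,\qquad \Delta(J)=\inf_{J\cap\mathcal T}Q-\min_{\mathcal T}Q,$$
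with $\inf\emptyset=\infty$. The data located in $J$ move $Q$ by about $\nu(J)^{1/2}$. They can therefore draw the minimizer into $J$ only if the deficit of $J$ is of that order. We will count such intervals.

The first lemma allows a step to be divided into smaller independent pieces.

**Lemma 1.** *For $j$ in some index set, let $Y_j'$ be independent centred noncentral chi-squared variables with $\kappa_j\in(0,1]$ degrees of freedom and noncentrality $\kappa_j\delta_j^2$. Let $\Pi$ be the largest absolute partial sum of the $w_jY_j'$, taken in order of increasing location. Then $\sup_t|\sum_jw_js_j(t)^2Y_j'|\le\Pi$. If $m\ge1/4$ and $\sum_jw_j^2\kappa_j\mu_j\le4m$, then*
$$\Pr(\Pi\ge y\sqrt m)\le3e^{-y/8}\quad\text{for }y\ge0.$$
*In particular, $\Pr(\Pi\le16\sqrt m)\ge1/2$.*

*Proof.* The coefficients $s_j(t)^2$ lie in $[0,1]$ and decrease with the location, so the first claim follows from summation by parts. The chi-squared moment generating function gives
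$$\log\mathrm E\,e^{rY_j'}\le4r^2\kappa_j\mu_j\quad\text{for }|r|\le1/4. \tag{3}$$
Doob's inequality with $r=\pm1/(8\sqrt m)$ now bounds the probability by $2e^{1/4-y/8}$. ∎

The next lemma is the key step. Its bound depends neither on the drift nor on the number of intervals.

**Lemma 2.** *Let $J_1,\ldots,J_q$ be disjoint intervals, each of length at least one and mass at least $m\ge1/4$. Then, for $y\ge1$,*
$$\sum_k\Pr\{\Delta(J_k)\le y\sqrt m\}\le Cy^2.$$

*Proof.* We will fix absolute constants $i_0\in\mathbb N$, $m_0\geq1$ and $L\geq1$, in that order. Let $\Gamma$ be the supremum of $\sum_k\Pr\{\Delta(J_k)\le\sqrt m\}$ over all $m\ge m_0$ and all families of disjoint intervals with lengths at least $L$ and masses at least $m$. Each interval contains a location, so $\Gamma\le p<\infty$. Intervals are numbered from left to right.

*Step 1: a larger tolerance costs a polynomial factor.* Take such a family, and replace each successive group of $r=\lceil y^2\rceil$ intervals by its convex hull. Fewer than $r$ intervals are left over. A hull has mass at least $rm$, and its deficit is no larger than that of any of its members. Hence
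$$\sum_k\Pr\{\Delta(J_k)\le y\sqrt m\}\le r(\Gamma+1)\le2y^2(\Gamma+1). \tag{4}$$
For a family as in the statement, the same grouping with $r=\lceil y^2+4m_0+L\rceil$ gives the bound $r(\Gamma+1)$. It therefore suffices to show $\Gamma\le C$.

*Step 2: removing some of the noise.* Take a family from the definition of $\Gamma$ and fix $4\le k\le q-3$. For each coordinate located in $J_{k\pm2}$, put $\kappa_j=m/\nu(J_{k\pm2})$. Noncentral chi-squared laws are infinitely divisible. We may therefore represent $Y_j$ as a variable $Y_j'$ of the kind in Lemma 1 plus an independent remainder.

Let $\zeta(t)=\sum_jw_js_j(t)^2Y_j'$, summed over these two intervals, and let $\Pi$ be as in Lemma 1. Here $\sum_jw_j^2\kappa_j\mu_j=2m$. Let $\Delta_k'$ be the deficit of $J_k$ computed from $Q-\zeta$. It is independent of the $Y_j'$, and differs from $\Delta(J_k)$ by at most $2\Pi$. Lemma 1 gives
$$\Pr(\Delta_k'\le y\sqrt m)\le2\Pr\{\Delta(J_k)\le(y+32)\sqrt m\}. \tag{5}$$
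Splitting according to the size of $\Pi/\sqrt m$ also gives
$$\Pr\{\Delta(J_k)\le\sqrt m\}\le\Pr\{\Delta_k'\le(2i_0+1)\sqrt m\}+\sum_{i>i_0}3e^{-(i-1)/8}\Pr\{\Delta_k'\le(2i+1)\sqrt m\}. \tag{6}$$
By (4) and (5), the last series, summed over $k$, is at most
$$12(\Gamma+1)\sum_{i>i_0}e^{-(i-1)/8}(2i+33)^2.$$
Fix $i_0$ so that this is at most $(\Gamma+1)/2$. The choice does not involve $m_0$ or $L$.

*Step 3: the removed noise can create a valley around $J_k$.* Let $S_\pm$ be the sum of the $w_jY_j'$ over $J_{k\pm2}$. These two sums are independent, with variances in $[2m,4m]$. Their cumulants of order $r\geq3$ are at most $2^{r-1}r!\,m$. After standardization they are thus asymptotically normal as $m\to\infty$, uniformly in all other quantities. Put $\pi_0=\Phi(-2i_0-4)^2/2$, and fix $m_0$ so that
$$\Pr\{S_-\le-(2i_0+4)\sqrt m,\ S_+\ge(2i_0+4)\sqrt m\}\ge2\pi_0\quad\text{for }m\ge m_0.$$

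Let $H_k$ be the convex hull of $J_{k-3},\ldots,J_{k+3}$. Up to an error, $\zeta$ equals $0$ to the left of $H_k$, equals $S_-$ on $J_k$, and equals $S_-+S_+$ to the right of $H_k$. Since $J_{k\pm1}$ and $J_{k\pm3}$ have length at least $L$, (2) shows that the error consists of two sums with monotone coefficients in $[0,2e^{-L}]$. By summation by parts it is at most $8e^{-L}\Pi$. Using Lemma 1, fix $L$ so that this exceeds $\sqrt m$ with probability at most $\pi_0$.

With probability at least $\pi_0$, independently of $\Delta_k'$, we then have
$$\zeta(t')-\zeta(t)\ge(2i_0+2)\sqrt m\quad\text{for all }t\in J_k,\ t'\notin H_k.$$
If also $\Delta_k'\le(2i_0+1)\sqrt m$, this forces $\mathcal M\subseteq H_k$. No point lies in more than seven of the $H_k$, so
$$\pi_0\sum_k\Pr\{\Delta_k'\le(2i_0+1)\sqrt m\}\le\sum_k\Pr(\mathcal M\subseteq H_k)\le7.$$

Sum (6) over $k$, add the at most six omitted intervals, and take the supremum. This gives $\Gamma\le6+7/\pi_0+(\Gamma+1)/2$. As $\Gamma$ is finite, $\Gamma\le13+14/\pi_0$. ∎

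The following lemma limits the number of scales $m$ that matter.

**Lemma 3.** *For $r\ge4(1+R^*+B)$, we have $\Pr(\max_{\mathcal M}R\ge r)\le Ce^{-\sqrt r/C}$.*

*Proof.* Let $t^*\in\mathcal T$ attain $R^*$, and put $\xi(t)=\sum_jw_j\{s_j(t)^2-s_j(t^*)^2\}Y_j$. The function $\omega=\sum_jw_j(\delta_j^2s_j^2-h_j^2)$ is non-decreasing, and $|\omega|\le R$. The squared increment of $s_j$ is bounded by the absolute increments of both $s_j^2$ and $h_j^2$. Therefore
$$\sum_jw_j^2\mu_j\{s_j(t)^2-s_j(t')^2\}^2\le4|\omega(t)-\omega(t')|.$$
Since $\mu_j\ge1$, (3) yields $\|\xi(t)-\xi(t')\|_\psi\le C|\omega(t)-\omega(t')|^{1/2}$ for $\psi(x)=e^x-1$.

The set $\{R\le2r\}$ contains $t^*$ and has packing numbers at most $1+Cr/x^2$. By chaining, the supremum of $|\xi|$ over it has Orlicz norm at most $C\sqrt r$. A minimizer $t$ with $r\le R(t)\le2r$ must satisfy $|\xi(t)|\ge r-R^*-B\ge3r/4$. This has probability at most $2e^{-\sqrt r/C}$. Sum over $r,2r,4r,\ldots$. ∎

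We can now bound the effect of tuning on any event which depends only on the data near the selected value.

**Theorem 1.** *Assume balanced weights and (2). Let $J_1,\ldots,J_q$ be disjoint intervals of length at least one. Let $E_k$ be an event determined by $(X_j:\ell_j\in J_k)$, with $\Pr(E_k)\le\eta\le1/2$. Then*
$$\sum_k\Pr(\mathcal M\cap J_k\ne\emptyset,\ E_k)\le C\Lambda\,\eta\log^3(1/\eta).$$

*Remark.* The events $E_k$ are independent. If each has probability $\eta$, an unrestricted rule can find one that occurs with probability $1-(1-\eta)^q$. The theorem replaces the number $q$ of opportunities by logarithmic factors.

*Proof.* Put $m^*=32(1+R^*+B)$, and sort the intervals by mass.

*Mass below $1/4$.* If $J_k$ contains no location, $E_k$ is a null event. As the weights are balanced, at most three other intervals have mass below $1/4$. They contribute at most $3\eta$.

*Mass in $[1/4,m^*)$.* These intervals fall into at most $C\Lambda$ classes of the form $m\le\nu(J_k)<2m$. Fix a class. Let $\Delta_k'$ be the deficit of $J_k$ after subtracting $\sum_{\ell_j\in J_k}w_js_j^2Y_j$ from $Q$, and let $\Pi_k$ be the corresponding maximum from Lemma 1.

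Then $\Delta_k'$ is independent of $(E_k,\Pi_k)$, and (5) holds by the same argument as before. If $\mathcal M$ meets $J_k$, then $\Delta_k'\le2\Pi_k$. Splitting according to $i-1\le\Pi_k/\sqrt m<i$, we obtain
$$\Pr(\mathcal M\cap J_k\ne\emptyset,\ E_k)\le2\sum_{i\ge1}\min\{\eta,3e^{-(i-1)/8}\}\Pr\{\Delta(J_k)\le(2i+32)\sqrt m\}.$$
By Lemma 2, the class contributes at most $C\sum_ii^2\min\{\eta,3e^{-(i-1)/8}\}\le C'\eta\log^3(1/\eta)$.

*Mass at least $m^*$.* If $t\le\ell_j\le t'$, then $h_j(t)\ge1/2$ and $s_j(t')\ge1/2$. Hence $\nu([t,t'])\le4\{R(t)+R(t')\}$. If $i\ge1$ of the present intervals lie between $t^*$ and a minimizer $t$, it follows that
$$R(t)\ge im^*/4-R^*\ge4i(1+R^*+B).$$
Counting outwards from $t^*$ on each side, Lemma 3 bounds the contribution by
$$3\eta+2\sum_{i\ge1}\min(\eta,Ce^{-\sqrt i/C})\le C'\eta\log^2(1/\eta).\qquad∎$$

## 3 The tuned Wald statistic

We return to the logistic $s$. The statistic $T(t)$ involves all coordinates, so Theorem 1 does not apply to it directly. It becomes local, however, when distance is measured on a suitable clock. Put
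$$\bar s(t)=\sum_jv_j(t)^2s_j(t),\qquad \bar h=1-\bar s,\qquad \tau(t)=\int_{-\infty}^t\bar s(x)\bar h(x)\,dx.$$
The function $\tau$ is strictly increasing, with $\tau'\le1/4$.

**Lemma 4.** *For all $t,t'$ and $D>0$:*

*(a) $\|v(t)-v(t')\|^2\le16|\tau(t)-\tau(t')|$.*

*(b) The sum of $v_j(t)^2$ over all $j$ with $|\tau(\ell_j)-\tau(t)|\ge D$ is at most $8e^{-2D}$.*

*(c) $\tau(\infty)\le\min\{3p,\ 2+(\max_j\ell_j-\min_j\ell_j)/4\}$.*

*Proof.* It suffices to treat finite $t$ and $t'$. Let $g(t)=\|(c_jh_j(t))_j\|$ and $\tilde g(t)=e^tg(t)$. Then
$$v_j=\frac{c_jh_j}{g}=\frac{c_je^{\ell_j}s_j}{\tilde g},\qquad(\log g)'=-\bar s,\qquad(\log\tilde g)'=\bar h.$$

For (a), let $t<t'$. Monotonicity of $h_j$ and $s_j$ in the two representations gives
$$v(t)^Tv(t')\ge\max\Big\{\exp\Big(-\int_t^{t'}\bar s\Big),\ \exp\Big(-\int_t^{t'}\bar h\Big)\Big\}.$$
Differentiation shows $\bar s'=\bar s\bar h-3\sum_jv_j^2(s_j-\bar s)^2$. The last sum is at most $\bar s\bar h$, so $|\bar s'|\le2\tau'$.

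Write $d=\tau(t')-\tau(t)$. If $d\le1/8$, then $\bar s$ varies by at most $1/4$ on $[t,t']$, so one of $\bar s$ and $\bar h$ stays at least $1/4$. One of the two integrals is then at most $4d$, and $\|v(t)-v(t')\|^2\le8d$. If $d>1/8$, use $\|v(t)-v(t')\|^2\le2$.

For (b), suppose $t\le t'\le\ell_j$. Then $h_j(t)\le2h_j(t')$, and so
$$|v_j(t)|\le2|v_j(t')|\,g(t')/g(t)\le2|v_j(t')|e^{-\{\tau(t')-\tau(t)\}}.$$
Take $t'$ to be the smallest location with $\tau(t')\ge\tau(t)+D$. The coordinates to the right then contribute at most $4e^{-2D}$. The second representation gives the same bound to the left.

For (c), part (b) with $D=3/2$ shows that every value of $\tau$ is within $3/2$ of some $\tau(\ell_j)$. This gives the first bound. The second follows from $\tau'\le1/4$ between the extreme locations, and from (2) outside them. ∎

**Theorem 2.** *For balanced weights, and for every dimension, signal, choice of locations, contrast and candidate set,*
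$$\Pr(T^*\ge u)\le C\log(2+R^*+B)\,u^{11}e^{-u^2/2},\qquad u\ge1. \tag{7}$$
*For comparison, the bound which covers every tuning rule is*
$$\Pr\Big(\sup_t|T(t)|\ge u\Big)\le C\{1+\tau(\infty)\}u^4e^{-u^2/2}\le C'p\,u^4e^{-u^2/2}. \tag{8}$$

*Remark.* By Lemma 4(c), (8) itself gives an iterated logarithm when the condition number $\max_je^{\ell_j}/\min_je^{\ell_j}$ is polynomial in $p$. The bound (7) needs no such condition, and $p$ does not appear in it.

*Proof.* We may assume that $u$ exceeds a large absolute constant. Partition $[-\infty,\infty]$ into the cells $I_k=\{t:k\le\tau(t)<k+1\}$ for $0\le k<\tau(\infty)$, with the last cell closed. Each has length at least four.

Let $\xi$ be a centred Gaussian process on part of a cell. Suppose its increments have variance at most $16|\tau(t)-\tau(t')|$ and its standard deviations are at most $\sigma\le1$. Chaining gives $\mathrm E\sup|\xi|\le C\sqrt\sigma$, so Borell's inequality gives
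$$\Pr(\sup|\xi|>C\sqrt\sigma+\sigma z)\le e^{-z^2/2}. \tag{9}$$

Now let $P$ be any coordinate projection. Cut $I_k$ into $\lceil u^4\rceil$ pieces of equal $\tau$-length. By Lemma 4(a), we can apply (9) with $\sigma=4u^{-2}$ and $z=u$ to the increments of $\varepsilon^TPv(t)$ from a base point of each piece. They exceed $C/u$ with probability at most $e^{-u^2/2}$. Adding the normal tails at the base points gives
$$\Pr\Big(\sup_{t\in I_k}|\varepsilon^TPv(t)|\ge u-1/u\Big)\le Cu^4e^{-u^2/2}. \tag{10}$$
Taking $P$ to be the identity and summing over the cells proves (8).

For (7), let $I_k^d=\bigcup_{|i-k|\le d}I_i$, and let $P_k^d$ project on the coordinates located in $I_k^d$. With $d_0=\lceil4\log u\rceil$, write
$$T(t)=\varepsilon^TP_k^{d_0}v(t)+\sum_{d>d_0}\varepsilon^T(P_k^d-P_k^{d-1})v(t),\qquad t\in I_k.$$
Let $E_k^{d_0}$ be the event in (10) with $P=P_k^{d_0}$, and put $\eta_{d_0}=Cu^4e^{-u^2/2}$.

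For $d>d_0$, Lemma 4(b) shows that the $d$th term has standard deviation at most $\sigma_d=8e^{-d}$. Let $E_k^d$ be the event that its absolute value exceeds $C\sqrt{\sigma_d}+\sigma_d(u+d)$ somewhere on $I_k$. By (9), this event has probability at most $\eta_d=e^{-(u+d)^2/2}$. These thresholds sum to at most $C'u^{-2}<1/u$. Consequently, if $T^*\ge u$, then for some $k$ and some $d\ge d_0$ the set $\mathcal M$ meets $I_k^d$ and $E_k^d$ occurs.

The event $E_k^d$ depends only on the coordinates located in $I_k^d$. These intervals are disjoint as $k$ runs through a residue class modulo $2d+1$. Theorem 1 therefore gives
$$\Pr(T^*\ge u)\le C\Lambda\sum_{d\ge d_0}(2d+1)\eta_d\log^3(1/\eta_d)\le C'\Lambda u^{11}e^{-u^2/2}.\qquad∎$$

## 4 When the bound is attained

The logarithm in (7) counts scales. We now construct a risk curve with one local minimum at each of $N$ scales. Each of these minima is selected only if one particular noise variable is extreme, and at that minimum the contrast measures this variable.

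**Theorem 3.** *For large $N$, put $W=N^{8N+4}$. In each of the following two classes there are problems, with $b=0$, for which*
$$\min_{t\in\mathcal M}|T(t)|\ge\sqrt{2\log N}-o(1)$$
*with probability tending to one as $N\to\infty$:*

*(a) all weights equal to one, $p=W+N+1$, and condition number at most $p^2$;*

*(b) one weight equal to $W$, all others equal to one, and $p=N+2$.*

*The candidate set may be any closed set containing $[-\infty,\frac12\log W]$.*

*Proof.* In this proof all functions are written in terms of $\lambda=e^t$. Put $M=N^2$, so that $\sqrt W=M^{2N+1}$. Define $z$ by $N\Phi(-z-N^{-1/2})=\log N$. Then $z=\sqrt{2\log N}-o(1)$.

*The design.* Let $\gamma_0=1$, let $\gamma_1,\ldots,\gamma_N\in[1/2,2]$ be chosen below, and put $G_k=\gamma_kM^{2k}$. There are $N+1$ signal coordinates of weight one, with
$$\delta_k=M^k\ \ (k\le N),\qquad\delta_{N+1}=W,\qquad e^{\ell_k}=\delta_k\sqrt{G_{k-1}}.$$
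The remaining background coordinates have mean zero, location $\log W$ and total weight $W$. There are $W$ of them in (a) and one in (b). The contrast is $c_k=M^{-3k/2}$ for $k\le N$, and zero otherwise. The condition number is at most $W^2$.

*The risk curve.* The squared bias of signal coordinate $k$ is
$$\beta_k(\lambda)=\delta_k^2s_k^2=\big(1/\delta_k+\sqrt{G_{k-1}}/\lambda\big)^{-2}.$$
It lies between $\frac14\min(\delta_k^2,\lambda^2/G_{k-1})$ and $\min(\delta_k^2,\lambda^2/G_{k-1})$. The background has shrinkage factor $\lambda/(W+\lambda)$. Hence, for $\lambda\le\sqrt W$,
$$R(\lambda)-R(0)=\sum_k\beta_k(\lambda)-2\lambda+O(N).$$

For $1\le k\le N$ and $1/M\le y\le M$, put $\rho_k(y)=M^{-2k}\{R(yM^{2k})-R(0)\}$. In this range, $\sum_{j<k}\beta_j\le2M^{2k-2}$ and $\sum_{j>k+1}\beta_j\le4y^2M^{2k-2}$. Thus
$$\rho_k(y)=\Big(1+\frac{\sqrt{\gamma_{k-1}}}{yM}\Big)^{-2}+\Big(\frac{M^k}{\delta_{k+1}}+\frac{\sqrt{\gamma_k}}y\Big)^{-2}-2y+o(1)(1+y^2),$$
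uniformly in $k$, $y$ and $\gamma$. The first term is at least $1/6$ and the second is at least $y^2/6$. Call $y$ *central* if $1/24\le y\le24$. For large $N$,
$$\rho_k(y)=1+y^2/\gamma_k-2y+o(1)\ \text{ for central }y,\qquad\rho_k(y)\ge\frac{1+y^2}{14}\ \text{ otherwise}. \tag{11}$$

The function $\gamma\mapsto\min_y\rho_k(y)-2zM^{-k}$ is continuous on $[1/2,2]^N$. By (11), it is positive when $\gamma_k=1/2$ and negative when $\gamma_k=2$. The Poincaré–Miranda theorem (Kulpa, 1997) states that $N$ continuous functions on an $N$-cube have a common zero if the $k$th has opposite signs on the $k$th pair of faces. We may therefore fix $\gamma$ so that
$$\min_yM^k\rho_k(y)=2z,\qquad k=1,\ldots,N. \tag{12}$$
By (11), these minima are attained at central values.

*The noise.* With probability tending to one, the following three statements hold:

- $|\varepsilon_k|\le\log N$ for all $k\le N+1$;
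- the background sum $\sum w_jY_j$ is at most $W\log N$ in absolute value;
- $\varepsilon_k\le-z-N^{-1/2}$ for some $k\le N$.

We work on this event. For signal coordinates, $|Y_j|\le3\delta_j\log N$. Consider the noise in (1) at $\lambda=yM^{2k}$. The coordinates $j<k$ contribute at most $6M^{k-1}\log N$. Those with $j>k$ contribute at most $3\log N\sum_{j>k}\beta_j/\delta_j\le12y^2M^{k-1}\log N$. The background contributes at most $\log N$. Therefore
$$M^{-k}\{Q(\lambda)-Q(0)\}=M^k\rho_k(y)+2s_k^2\varepsilon_k+O\{(1+y^2)M^{-1}\log^2N\}.$$
By (11), this is positive unless $y$ is central. For central $y$ we have $s_k^2=1-O(1/M)$, and so
$$M^{-k}\{Q(\lambda)-Q(0)\}=M^k\rho_k(y)+2\varepsilon_k+o(1/N). \tag{13}$$
Together with (12) and the third statement above, this shows $\min Q\le Q(0)-N^{3/2}$.

It remains to exclude the two ends of the path. For $\lambda\le M$,
$$Q(\lambda)-Q(0)\ge\beta_1/2-2\lambda-2(N+1)\ge\lambda^2/8-2\lambda-2(N+1)\ge-2N-10.$$
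For $\lambda\ge\sqrt W$, we have $\beta_{N+1}\ge(M/8)\min(\lambda,W)$, and so
$$Q(\lambda)-Q(0)\ge\beta_{N+1}/2-2\min(\lambda,W)-2(N+1)>0.$$
Every minimizer is thus of the form $yM^{2k}$ with $1\le k\le N$ and $y$ central. By (12) and (13), its index satisfies $\varepsilon_k\le-z+o(1)$.

*The contrast.* At such a point, $c_jh_j$ is of exact order $M^{j/2-2k-1}$ for $j\le k$, and is at most $M^{-3j/2}$ for $j>k$. Hence $\sum_{j\ne k}c_jh_j=O(c_kh_k/N)$. This gives $T=\varepsilon_k+O(N^{-1}\log N)\le-z+o(1)$. ∎

Fix $\alpha\in(0,1)$. The *critical value* of a class of problems is the smallest $u$ such that $\Pr(T^*>u)\le\alpha$ throughout the class.

**Corollary 1.** *Let $b=0$.*

*(a) For balanced weights, arbitrary dimension and $R^*\le R$, the critical value is $\sqrt{2\log\log R}+o(1)$ as $R\to\infty$.*

*(b) For balanced weights, dimension at most $p$ and $-\infty\in\mathcal T$, it is $\sqrt{2\log\log p}+o(1)$ as $p\to\infty$.*

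*(c) For arbitrary weights and dimension at most $p$, it is $\sqrt{2\log p}+o(1)$. The same holds if $T^*$ is replaced by $|T(\hat t)|$ and all tuning rules $\hat t(X)$ are allowed.*

*Parts (a) and (b) also hold with all weights equal to one.*

*Proof.* The upper bounds follow from (7) and (8). For the lower bounds in (a) and (b), use Theorem 3(a) with the largest $N$ such that $W+N+1$ is at most $R$, or at most $p$. Since $\log\log W=\log N+O(\log\log N)$, we have $\sqrt{2\log N}=\sqrt{2\log\log R}-o(1)$, and likewise for $p$. For (c), use Theorem 3(b) with $N=p-2$. Minimizing that criterion is one particular tuning rule. ∎

## 5 Cross-validation

We return to the setting of the introduction, with $\lambda\in[0,1]$ and $p$ fixed. For each $n$, the observations are i.i.d. from a law $P_n$. We assume the following at a point $\theta_0$.

- **(C1)** Near $\theta_0$, $f_0$ and $f_1$ are three times continuously differentiable in $\theta$. Their derivatives of orders one to three are bounded by a function $F(z)$ with $\sup_n\mathrm E_nF^4<\infty$.
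- **(C2)** For $r=0,1$, $-\mathrm E_n\nabla^2f_r(Z,\theta_0)$ converges to a positive definite matrix $J_r$.
- **(C3)** For $r=0,1$, $\sqrt n\,\mathrm E_n\nabla f_r(Z,\theta_0)\to d_r$. The covariance matrix of $(\nabla f_0,\nabla f_1)$ at $\theta_0$ converges to a matrix $\Omega$ with blocks $\Omega_{rr'}$.

Condition (C3) places the problem within $O(n^{-1/2})$ of a flat one. All maximizations are over a sufficiently small fixed closed ball around $\theta_0$. Write $\theta_n(\lambda)$ for the maximizer of $\mathrm E_n(f_0+\lambda f_1)$.

The tuning value $\hat\lambda$ minimizes $\mathrm{CV}(\lambda)=-n^{-1}\sum_if_0\{Z_i,\hat\theta_{(-i)}(\lambda)\}$, or its analogue with a fixed number $V\geq2$ of equal folds. The usual Wald statistic is
$$T_n(\lambda)=\frac{\sqrt n\,c^T\{\hat\theta(\lambda)-\theta_n(\lambda)\}}{(c^T\hat J^{-1}\hat K\hat J^{-1}c)^{1/2}}.$$
Here $\varphi=\nabla f_0+\lambda\nabla f_1$, and $\hat J$ and $\hat K$ are the sample means of $-\partial_\theta\varphi$ and $\varphi\varphi^T$ at $\hat\theta(\lambda)$.

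By the *information identities* we mean either of the following:

- **(P)** $\Omega_{00}=J_0$ and $\Omega_{11}=0$, as for a penalized likelihood;
- **(H)** $\Omega_{00}=J_0$, $\Omega_{11}=J_1$ and $\Omega_{01}=0$, as for a hybrid of a conditional and a marginal likelihood.

A common positive factor in these identities is removed by rescaling $f_0$ and $f_1$. Thus (P) includes homoscedastic least squares with unknown variance.

Choose coordinates with $J_0=I$ and $J_1=\mathrm{diag}(a_j)$. The associated Gaussian problem has $\delta_j=\sqrt{w_j}(d_{0j}-d_{1j}/a_j)$ and
$$\text{(P):}\quad t=\log\lambda,\quad\ell_j=-\log a_j,\quad w_j=1;$$
$$\text{(H):}\quad t=\log\frac\lambda{1-\lambda},\quad\ell_j=-\log(1+a_j),\quad w_j=\frac{a_j}{1+a_j}.$$
The weights are balanced, since under (H) $w_j<1/2$ implies $-\log2<\ell_j<0$. In both cases $R^*\le p$.

**Theorem 4.** *(a) Assume (C1)–(C3), and (P) or (H). For leave-one-out cross-validation and $u\ge1$,*
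$$\limsup_{n\to\infty}\Pr\{|T_n(\hat\lambda)|\ge u\}\le C\log(2+R^*)\,u^{12}e^{-u^2/2}.$$
*For $V$-fold cross-validation, the same holds with $p$ in place of $R^*$.*

*(b) There are homoscedastic ridge regressions of dimension at most $p$, satisfying (C1)–(C3) and (P), and numbers $u_p=\sqrt{2\log\log p}-o(1)$, such that leave-one-out cross-validation gives*
$$\lim_{p\to\infty}\liminf_{n\to\infty}\Pr\{|T_n(\hat\lambda)|>u_p\}=1.$$
*For heteroscedastic ridge regressions satisfying only (C1)–(C3), one can take $u_p=\sqrt{2\log p}-o(1)$.*

*Remark.* The last statement holds although $T_n$ uses the model-robust sandwich variance.

*Proof.* By (C1), the sample Hessians obey a uniform law of large numbers, and $\max_iF(Z_i)=O_p(n^{1/4})$. With probability tending to one, the averaged objectives are therefore strongly concave on the ball. This holds uniformly in $\lambda$ and in the deleted observation or fold. Their gradients at $\theta_0$ are $O_p(n^{-1/2})$, so their maximizers are interior and within $O_p(n^{-1/2})$ of $\theta_0$.

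By Lyapunov's theorem, $n^{-1/2}\sum_i(\nabla f_0,\nabla f_1)(Z_i,\theta_0)$ converges in law to $(U_0,U_1)\sim\mathrm N\{(d_0,d_1),\Omega\}$. Put $J(\lambda)=J_0+\lambda J_1$. Taylor expansion of the estimating equations gives, uniformly in $\lambda$ and $i$,
$$\sqrt n\{\hat\theta(\lambda)-\theta_0\}\overset d\to U(\lambda)=J(\lambda)^{-1}(U_0+\lambda U_1),\qquad\sqrt n\{\theta_n(\lambda)-\theta_0\}\to\mathrm EU(\lambda),$$
$$\hat\theta_{(-i)}(\lambda)-\hat\theta(\lambda)=-n^{-1}\{J(\lambda)^{-1}+o_p(1)\}\,\varphi\{Z_i,\hat\theta(\lambda),\lambda\}.$$

Expand each term of $n\mathrm{CV}(\lambda)$ around $\hat\theta(\lambda)$. The second-order remainders sum to $O_p\{n^{-2}\sum_iF(Z_i)^3\}=o_p(1)$. Then expand $\sum_if_0\{Z_i,\hat\theta(\lambda)\}$ around $\hat\theta(0)$, where its gradient vanishes. After subtracting a term free of $\lambda$, the process $2n\mathrm{CV}$ converges in law in $C[0,1]$ to
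$$\|U(\lambda)-U(0)\|^2+2\operatorname{Tr}\{J(\lambda)^{-1}(\Omega_{00}+\lambda\Omega_{10})\}. \tag{14}$$
The sandwich estimator is uniformly consistent by (C1). Hence $T_n$ converges jointly with this process to $\tilde T(\lambda)$, the standardized version of $c^TU(\lambda)$.

Under (P) or (H), put $X_j=\sqrt{w_j}(U_{0j}-U_{1j}/a_j)$. These variables are independent $\mathrm N(\delta_j,1)$. Since $\lambda a_j/(1+\lambda a_j)=w_js_j$, we have $U_j(\lambda)-U_j(0)=-\sqrt{w_j}s_jX_j$, and the trace in (14) is $p-\sum_jw_js_j$. So (14) equals $Q$ with $b=0$, up to a constant.

Under (P), $\tilde T=T$. Under (H), $U_j(\lambda)=U_j(1)+\sqrt{w_j}h_jX_j$, and a covariance calculation shows that $U(1)$ is independent of $X$. Let $T$ be defined with the contrast $(c_j\sqrt{w_j})_j$. In both cases the Cauchy–Schwarz inequality gives $\tilde T^2\le T^2+\varepsilon_0^2$, with $\varepsilon_0$ standard normal and independent of $X$. By (7),
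$$\Pr(T^{*2}+\varepsilon_0^2\ge u^2)\le\Pr(\varepsilon_0^2\ge u^2-1)+C\Lambda u^{11}\int_{-u}^ue^{-(u^2-x^2)/2}e^{-x^2/2}\,dx\le C'\Lambda u^{12}e^{-u^2/2}.$$
Consider the pairs of continuous functions for which the second has absolute value at least $u$ at some minimizer of the first. They form a closed set. The portmanteau theorem therefore proves (a) for leave-one-out cross-validation.

For $V$ folds, let $(D_{0k},D_{1k})$ be the limit of $\sqrt n$ times the mean score in fold $k$ minus the overall mean score. These vectors are centred, have covariance $(V-1)\Omega$, sum to zero, and are independent of $(U_0,U_1)$. Put $D_k(\lambda)=J(\lambda)^{-1}(D_{0k}+\lambda D_{1k})$. Expanding the loss on each fold around its own minimizer gives the limit
$$\frac1V\sum_k\Big\|U(\lambda)-U(0)-\frac{D_k(\lambda)}{V-1}-D_k(0)\Big\|^2.$$
Up to a term free of $\lambda$, this is
$$\|U(\lambda)-U(0)\|^2+\frac1V\sum_k\Big\{\frac{\|D_k(\lambda)\|^2}{(V-1)^2}+\frac{2D_k(\lambda)^TD_k(0)}{V-1}\Big\}.$$
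Given the $D_k$, it has the form (1). Since $\lambda\sqrt{a_j}\le1+\lambda a_j$, we have $\mathrm E\sup_\lambda\|D_k(\lambda)\|^2\le4(V-1)p$, and hence $\mathrm EB\le Cp$. Apply the preceding bound conditionally on the $D_k$ and use Jensen's inequality. This completes (a).

For (b), take a problem from Theorem 3. Let the covariate $x$ be uniform on the coordinate vectors, scaled so that $\mathrm Exx^T=I$. Let the response $y$ be $\sum_jx_j\sqrt{w_j}\delta_j/\sqrt n$ plus a centred normal error, which has variance $w_j$ when $x$ points in direction $j$. Put
$$f_0=-\tfrac12(y-x^T\theta)^2,\qquad f_1=-\tfrac12\sum_ja_j\theta_j^2,\qquad a_j=\sqrt W e^{-\ell_j},\qquad\theta_0=0.$$
Then (C1)–(C3) hold, with $\Omega_{00}=\mathrm{diag}(w_j)$ and $U_1=0$. With $e^t=\lambda\sqrt W$ and $X_j=U_{0j}/\sqrt{w_j}$, the limit (14) is the criterion of Theorem 3 up to a constant, and $\tilde T=T$.

The pairs of functions for which the second exceeds $u$ in absolute value at every minimizer of the first form an open set. The portmanteau theorem and the two parts of Theorem 3 now give the two claims. ∎

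## 6 Examples

### 6.1 A correctly specified hybrid

Suppose that (C1)–(C3) and (H) hold for a fixed law under which both scores have mean zero at $\theta_0$. Then $\theta_n(\lambda)=\theta_0$ for all $\lambda$, and $R^*=R(\infty)=0$. By Theorem 4(a), each confidence level has a single finite critical value which gives asymptotically valid intervals for the true $c^T\theta_0$ after leave-one-out tuning. It works in all such models and all dimensions.

The normal quantile is not such a value. Let $p=1$, and let each observation be a pair of independent $\mathrm N(\theta_0,1)$ and $\mathrm N(\theta_0,1/a)$ variables, with log-likelihoods $f_0$ and $f_1$. Up to a constant, the limiting criterion is $w(s^2X^2-2s)$, where $X$ is standard normal and $w=a/(1+a)$. Its unique minimizer has $h=(1-X^{-2})_+$. Therefore
$$T_n(\hat\lambda)\overset d\to\frac{\sqrt w\,hX+\sqrt{1-w}\,\varepsilon_0}{(wh^2+1-w)^{1/2}}.$$
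As $a\to\infty$, this tends to $X$ on $\{|X|>1\}$ and to $\varepsilon_0$ otherwise. The non-coverage of the nominal 95% interval tends to $0.05\{1+\Pr(|X|\le1)\}\approx0.084$. The standard normal limit suggested for the flat case by Dæhlen et al. (2026, Section S2) thus fails in general.

### 6.2 Selecting the order of a regression

Consider nested Gaussian regressions with $k=0,\ldots,p$ linearly independent regressors and unit variance. After Gram–Schmidt orthogonalization, the centred Wald statistic for the last coefficient in model $k$ is $\varepsilon_k$. Protecting this statistic against every choice of $k$ costs $\sqrt{2\log p}+o(1)$, even for an orthogonal design.

The function $s(x)=\min\{1,\max(0,x+1/2)\}$ satisfies (2). Take $\ell_j=-j$ and $w_j=1$, and let model $k$ correspond to $t=-k-1/2$. Then (1) with $b=0$ is Mallows' $C_p$ up to a constant. Apply Theorem 1 with $J_k=[-k-1/2,-k+1/2)$ and $E_k=\{|\varepsilon_k|>u\}$. The selected order $\hat k$ satisfies
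$$\Pr(\hat k\ge1,\ |\varepsilon_{\hat k}|>u)\le C\log(2+R^*)\,u^6e^{-u^2/2},\qquad u\ge2.$$
So $\sqrt{2\log\log p}+o(1)$ suffices for the highest-order coefficient of the selected model, for every design and mean vector.

## 7 Concluding remarks

We have found the worst-case cost of treating a cross-validated ridge or hybrid parameter as fixed, up to an additive $o(1)$ in the critical value. Under the information identities, the criterion gives the noise about one opportunity per scale to influence the selection. The number of relevant scales is logarithmic in the oracle risk, which explains the iterated logarithm.

The results have several limits. The intervals cover the target of the selected fit, and do not account for shrinkage bias away from the flat case. The absolute constants have not been made explicit, so the bounds do not supply numerical critical values for small $p$. The Gaussian upper bounds hold in finite samples, but Theorem 4 lets $n\to\infty$ before $p\to\infty$.

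We have also treated only one tuning parameter, validated with the loss $-f_0$. Theorem 4(b) shows that the information identities cannot simply be dropped. Whether an iterated logarithm suffices when $J_0^{-1}\Omega_{00}$ merely has eigenvalues in a fixed compact subset of $(0,\infty)$ remains open.
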